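\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exact step size limits of third- to fifth-order BDF and implicit-explicit schemes for convex-minus-quadratic energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Sun proved that their preconditioned third-order implicit-explicit algorithm with extrapolation converges for $\delta t<8/(77L)$ on level-bounded Kurdyka--\L ojasiewicz energies. We show that, when the explicit part is a concave quadratic, the exact limit is $\delta t=1.1609\ldots/L$. At this step size the iterates can cycle on a regular heptagon. For the same energies, without preconditioning, we find the exact limits of the implicit-explicit schemes of orders four and five and of the implicit BDF schemes of orders three, four and five. The implicit results cover all semiconvex energies with the two properties above, and they close the gap between the known sufficient and necessary step size conditions. Four of the six limits come from regular polygons and two from helices. For a general $L$-smooth explicit part, we show that the fifth-order limit is unchanged, and that a skew hexagon prevents the bound of Wu and Sun from being multiplied by $8.83$.
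\end{abstract}

\paragraph{MSCodes.} 65K10, 65L06, 65L20, 90C26

\section{Introduction}
The subject of this paper is the problem
\begin{equation}
\min_{x\in\mathcal X}E(x)=H(x)+F(x)
\end{equation}
on a finite-dimensional Hilbert space, with $H$ proper, closed and convex, and $f=\nabla F$ Lipschitz with constant $L>0$. Let $\zeta$ be the backward shift, $\zeta x^n=x^{n-1}$, and let $\rho_q(\zeta)=\sum_{j=1}^q(1-\zeta)^j/j$. We study the schemes
\begin{equation}\label{scheme}
0\in \frac1k\rho_q(\zeta)x^n+M(x^n-y^{n-1})+\partial H(x^n)+\gamma(\zeta)f(x^n),\qquad n\ge1,
\end{equation}
with arbitrary starting values. Here $k>0$ is the step size, $M$ is symmetric and positive semidefinite, and $y^n=x^n+\beta_n(x^n-x^{n-1})$ with $\beta_n\in[0,1]$. The choice $\gamma=1-(1-\zeta)^q$ gives the implicit-explicit scheme IMEX$q$. The choice $\gamma=1$ gives the implicit backward differentiation formula BDF$q$. If a step has several solutions, any of them may be taken.

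With $k=11\delta t/12$, IMEX3 is the algorithm 3BapDCA$_{\rm e}$ of Wu and Sun \cite{WS}. Under level-boundedness and a Kurdyka--\L ojasiewicz (KL) assumption, they prove convergence of the iterates for $\delta t<8/(77L)$, that is, for $kL<2/21$. We ask how far such a condition can be relaxed. Our main setting is the difference-of-convex case
\begin{equation}\label{quad}
F(x)=-\tfrac12\langle Bx,x\rangle,\qquad B=B^*,\quad 0\preceq B\preceq LI .
\end{equation}
Every closed proper $L$-semiconvex energy has such a splitting with $B=LI$. Examples are least squares with the SCAD penalty and the graph Ginzburg--Landau energy.

For the implicit schemes the question has been studied before. BDF$q$ has a Lyapunov function on semiconvex energies for $q\le5$ and small steps \cite{BPA}. Pierre \cite{P1,P2} computed the largest steps that the method of quadratic stability can certify. They are given by $kL=95/48$, $1.628\ldots$ and $0.371\ldots$ for $q=3,4,5$. For BDF3 he also gave a two-periodic orbit at $kL=20/3$ and pointed out the gap between the two bounds \cite{P1}. For implicit-explicit multistep schemes with a linear implicit part, step size conditions that ensure energy dissipation are given in \cite{LQY,Q1,Q2}.

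Our main contribution is Table~\ref{limits}. Let $M=0$, assume \eqref{quad}, and let $E$ be a level-bounded KL function. Then every solution of \eqref{scheme} converges if $kL<\kappa_*$. For every $kL>\kappa_*$, some energy of this kind has a nonconstant periodic solution.

\begin{table}[ht]
\centering
\caption{The exact limits $\kappa_*$ for $kL$. Here $c_7=\cos(2\pi/7)$. The integer $N$ is used in the proofs.}\label{limits}
\begin{tabular}{llll}
\toprule
Scheme & $\kappa_*$ & Extremal orbit & $N$\\
\midrule
IMEX3 & $(9-7c_7+4c_7^2)/(3+12c_7-12c_7^2)=1.06421\ldots$ & heptagon & 6\\
IMEX4 & $(233\sqrt5-243)/696=0.39943\ldots$ & pentagon & 4\\
IMEX5 & $2/45$ & square & 3\\
BDF3 & $h_3\approx1.97920$ & helix & 12\\
BDF4 & $h_4\approx1.6314$ & helix & 5\\
BDF5 & $2/5$ & square & 3\\
\bottomrule
\end{tabular}
\end{table}

The number $h_q$ is the smallest $\kappa\ge1$ for which the equation
\begin{equation}\label{hq}
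\re\Big[\big(\rho_q(e^{i\theta})-\kappa\big)\Big(J(\kappa J-2)(1-e^{-i\theta})+(2-\kappa)(1-e^{-iJ\theta})\Big)\Big]=0,\qquad J=N+1,
\end{equation}
has a solution $\theta\in[2\pi/(N+1),2\pi/N]$. We prove that $1.97916<h_3<1.97928$ and $1.628<h_4<1.634$. The further digits in the table are numerical values and are not used. All three implicit limits are strictly larger than those given by quadratic stability.

We prove three further results. First, the IMEX3 limit holds for every $M\succeq0$ and all $\beta_n\in[0,1]$. Under \eqref{quad}, the exact condition for the algorithm of \cite{WS} is therefore $\delta t<1.1609\ldots/L$, about eleven times the known range. Second, for $M=0$ the IMEX5 limit $2/45$ is exact for general $L$-smooth $F$. Third, for general $L$-smooth $F$, IMEX3 can cycle already at $\delta t=0.917\ldots/L$. We do not determine the exact limits of IMEX3 and IMEX4 for general $F$.

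The convergence proofs test the scheme with a combination of several past and future increments. Such test functions are the multipliers of Zames and Falb \cite{ZF} and of Willems and Brockett \cite{WB}; see \cite{NO,Q2} for multipliers in numerical analysis. Cycles on roots of unity appear in \cite{SC,GTD}, and examples that combine several frequencies appear in \cite{KS}. What we add are matching multipliers and orbits for the six schemes, together with an argument that turns a noncausal multiplier into KL convergence for a nonconvex energy.

Section~\ref{conv} proves global and local convergence below the limits. Section~\ref{orbits} constructs the periodic orbits, and Section~\ref{concl} concludes.

\section{Convergence analysis below the limits}\label{conv}
\subsection{Preliminary}
Throughout, $q\in\{3,4,5\}$ and $\partial E=\partial H+f$.

\begin{definition}
$E$ is a KL function if, for each $\bar x\in\operatorname{dom}\partial E$, there are $\epsilon>0$ and a continuous concave $\psi:[0,\epsilon)\to[0,\infty)$, with $\psi(0)=0$ and a positive continuous derivative on $(0,\epsilon)$, such that
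\begin{equation}\label{KL}
\psi'(E(x)-E(\bar x))\,\dist(0,\partial E(x))\ge1
\end{equation}
whenever $\|x-\bar x\|<\epsilon$ and $0<E(x)-E(\bar x)<\epsilon$. The exponent at $\bar x$ is $\vartheta\in[0,1)$ if $\psi(z)$ can be taken proportional to $z^{1-\vartheta}$.
\end{definition}

Closed proper semi-algebraic functions are KL functions. If a KL function is constant on a compact set of critical points, then one pair $(\epsilon,\psi)$ serves for all points of that set \cite[Lemma 6]{BST}.

For any sequence $\{x^n\}$ put $d^n=x^n-x^{n-1}$ and $f^n=f(x^n)$. With $p=\rho_q/(1-\zeta)$, put
\[
\Lambda^n=k^{-1}p(\zeta)d^n+M(d^n-\beta_{n-1}d^{n-1})+\gamma(\zeta)f^n .
\]
Then \eqref{scheme} says that $-\Lambda^n\in\partial H(x^n)$. A \emph{multiplier} is a finite sum
\[
m(\zeta)=\sum_{j\in\mathbb Z\setminus\{0\}}a_j(1-\zeta^j)=(1-\zeta)\mu(\zeta),\qquad a_j\ge0,\quad a_1>0,\quad \mu(1)=\sum_j ja_j=1.
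\]
We associate with it the Laurent polynomial
\[
K(\zeta)=\frac{\mu(1/\zeta)\gamma(\zeta)-(1+\zeta)/2}{1-\zeta}.
\]
We call the multiplier \emph{coercive} if there is $\epsilon_0>0$ such that
\begin{equation}\label{coer}
\sum_{n\in\mathbb Z}\langle\Lambda^n,m(\zeta)x^n\rangle-F(x^{+\infty})+F(x^{-\infty})\ge \epsilon_0\sum_{n\in\mathbb Z}\|d^n\|^2
\end{equation}
for all $\beta_n\in[0,1]$ and all two-sided sequences with finitely many nonzero increments. These sequences need not solve \eqref{scheme}.

\begin{lemma}\label{freq}
Let $kL<\kappa$ and $M=0$. A multiplier is coercive in each of the following cases.
\begin{itemize}
\item[\rm(a)] $F$ satisfies \eqref{quad}, and for $|\zeta|=1$, $\zeta\ne1$,
\begin{equation}\label{conda}
\re(p\bar\mu)>0,\qquad \Psi:=\re\Big[\bar\mu\,\frac{\rho_q-\kappa\gamma}{1-\zeta}\Big]\ge0 .
\end{equation}
\item[\rm(b)] $F$ is $L$-smooth, and for some $\varrho\ge1$ we have $\re(p\bar\mu)\ge\kappa(\varrho/4+|K|^2/\varrho)$ on $|\zeta|=1$.
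\end{itemize}
If moreover $\mu=1+\frac\eta2\sum_{j=1}^N(\zeta^j-\zeta^{-j})$ with $0\le\eta N(N+1)/2\le\sqrt2-1$, then the conclusion holds for every $M\succeq0$.
\end{lemma}
\begin{proof}
Put $e^n=f^n-f^{n-1}$ and $\tau^n=F(x^n)-F(x^{n-1})-\frac12\langle f^n+f^{n-1},d^n\rangle$. For $M=0$, a shift of summation indices turns the left side of \eqref{coer} into
\begin{equation}\label{form}
\sum_n\big(k^{-1}\langle p(\zeta)d^n,\mu(\zeta)d^n\rangle+\langle K(\zeta)e^n,d^n\rangle-\tau^n\big).
\end{equation}
On the unit circle $(1+\zeta)/(1-\zeta)$ is imaginary, so $\Psi=\re(p\bar\mu)-\kappa\re K$.

In case (a), $\tau^n=0$ and $e^n=-Bd^n$. By Parseval's identity, on an eigenspace of $B$ with eigenvalue $b\in[0,L]$, the form \eqref{form} has the symbol
\[
k^{-1}\re(p\bar\mu)-b\re K\ge(1/k-L/\kappa)\re(p\bar\mu).
\]
The right side is positive on the whole circle, since $p(1)\mu(1)=1$.

In case (b), the function $G=F+\frac L2\|\cdot\|^2$ is convex and $2L$-smooth. By \cite[Theorem 2.1.5]{N},
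\[
G(y)\ge G(x)+\langle\nabla G(x),y-x\rangle+\|\nabla G(x)-\nabla G(y)\|^2/(4L).
\]
For $x=x^n$ and $y=x^{n-1}$ this reads $\tau^n\le(L^2\|d^n\|^2-\|e^n\|^2)/(4L)$. The right side is nonnegative, so we may multiply it by $\varrho$. Minimizing over $e$ then bounds \eqref{form} from below by the form with symbol $k^{-1}\re(p\bar\mu)-L(\varrho/4+|K|^2/\varrho)$. This is again at least $(1/k-L/\kappa)\re(p\bar\mu)>0$.

For the last claim put $\Delta^n=d^n-d^{n-1}$ and $v^n=\mu(\zeta)d^n-d^n$. In the $\ell^2$ seminorm induced by $M$ we have $\|v\|\le z\|\Delta\|$, where $z=\eta N(N+1)/2$. For $\beta\in[0,1]$,
\begin{align*}
\langle d^n-\beta d^{n-1},d^n+v^n\rangle_M
&=\langle\Delta^n,d^n+v^n\rangle_M+(1-\beta)\langle d^{n-1},d^{n-1}+\Delta^n+v^n\rangle_M\\
&\ge\langle\Delta^n,d^n+v^n\rangle_M-\tfrac14\|\Delta^n+v^n\|_M^2 .
\end{align*}
Since $\sum_n\langle\Delta^n,d^n\rangle_M=\frac12\|\Delta\|^2$, the sum over $n$ is at least $\frac14(1-2z-z^2)\|\Delta\|^2\ge0$.
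\end{proof}

Condition \eqref{conda} is invariant under positive scaling of $\mu$, so there it suffices to have $\mu(1)>0$. For $\gamma=1$ its first inequality follows from the second, because $\re[\bar\mu/(1-\zeta)]=\re m/|1-\zeta|^2>0$.

We now make these conditions explicit. Write $\zeta=e^{i\theta}$ with $0<\theta<\pi$, and put $c=\cos\theta$, $s=\sin\theta$, $t=1-c$ and $c_n=\cos(2\pi/n)$. The endpoints are covered by continuity. Then $p=P-isQ$ and $\gamma/(1-\zeta)=X+iY/s$, where
\[
\begin{array}{lll}
q=3:& 6P=9-7c+4c^2,& 6Q=7-4c,\\
q=4:& 6P=6-7c+13c^2-6c^3,& 6Q=10-13c+6c^2,\\
q=5:& 30P=6+13c+89c^2-126c^3+48c^4,& 30Q=50-113c+126c^2-48c^3,
\end{array}
\]
and
\[
\begin{array}{lll}
\text{BDF}q:& X=\frac12,& Y=\frac{1+c}2,\\[2pt]
\text{IMEX3}:& X=\frac12+2tc,& Y=\frac{1+c}2+2s^2t,\\[2pt]
\text{IMEX4}:& X=\frac12+2t^2(1+2c),& Y=\frac{1+c}2+2s^2t(1-2c),\\[2pt]
\text{IMEX5}:& X=\frac12-4t^2(2c^2-1),& Y=\frac{1+c}2-8s^2t^2c .
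\end{array}
\]
For $q=3,4$ we have $Q>0$, and $P$ first decreases and then increases on $[-1,1]$. Its minimum is $95/96$ at $c=7/8$ for $q=3$, and $0.8141\ldots$ at $c=(13-\sqrt{43})/18$ for $q=4$. For $q=4$, the bounds $s^2|c|\le0.385$ and $s^2c^2\le1/4$ give $s^2Q\le2.76$.

Define the following polynomials in $c$:
\begin{gather*}
U=P-\kappa X,\qquad V=s^2Q+\kappa Y,\qquad C_n=\sum_{j=1}^n\cos j\theta,\\
W_n=\frac1s\sum_{j=1}^n\sin j\theta=\frac{\sin(n\theta/2)\sin((n+1)\theta/2)}{s\,\sin(\theta/2)} .
\end{gather*}
Thus $(\rho_q-\kappa\gamma)/(1-\zeta)=U-iV/s$. The usual test function $d^n$ corresponds to $\mu=1$ and requires $U\ge0$. At each of our limits, $U$ is negative on a short interval inside $[c_N,c_{N+1}]$. The multipliers below compensate for this by a multiple of $-W_NV$, which is positive between $c_N$ and $c_{N+1}$.

\begin{lemma}\label{polycert}
For IMEX3, IMEX4, IMEX5 and BDF5 there is a multiplier satisfying \eqref{conda} with $\kappa=\kappa_*$. For IMEX3 it also satisfies the last hypothesis of Lemma~\ref{freq}. For IMEX5 it satisfies the inequality in Lemma~\ref{freq}{\rm(b)} with $\varrho=9$.
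\end{lemma}
\begin{proof}
Take $N$ from Table~\ref{limits} and put $c_*=c_{N+1}$. In all four cases $\kappa_*=P(c_*)/X(c_*)$. Hence $U(c_*)=W_N(c_*)=0$, while $C_N(c_*)=-1$ and $V(c_*)>0$. Let $\nu=1/20$ for IMEX4 and $\nu=0$ otherwise, and set
\[
\eta=\frac{(1-\nu)U'(c_*)}{W_N'(c_*)V(c_*)},\qquad a_\pm=\frac{\eta\pm\nu}2,\qquad \mu=1+\sum_{j=1}^N(a_+\zeta^j-a_-\zeta^{-j}).
\]
In the order of the statement, $\eta=0.018336\ldots,\ 0.21699\ldots,\ 71/304,\ 13/112$. Therefore
\[
m=(1-a_+)(1-\zeta)+a_+(1-\zeta^{N+1})+a_-(1-\zeta^{-N})
\]
has positive weights, and $\mu(1)=1+N\nu$. We have $\Psi=(1+\nu C_N)U-\eta W_NV$, and the choice of $\eta$ gives $\Psi=(c-c_*)^2R(c)$ exactly, for a polynomial $R$. We obtain $R$ by polynomial division. Coefficients of $R$ shown as decimals have error less than $10^{-4}$.

\emph{IMEX3.} Here
\[
R\approx2.3093-1.6841c-2.1258c^2+1.4818c^3+3.0004c^4-0.9317c^5-1.6401c^6 .
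\]
On $[-1,0]$, pairing the terms of degrees $(0,2)$, $(1,3)$ and $(4,6)$ gives $R>0.18$. On $[0,1]$, the Bernstein coefficients of $R$ exceed $2.30$, $2.02$, $1.60$, $1.11$, $0.83$, $1.07$ and $0.40$, so $R>0$. Also $\re(p\bar\mu)=P-\eta(sW_6)(sQ)\ge95/96-11\eta>0$. Finally $21\eta<0.386<\sqrt2-1$.

\emph{IMEX4.} Here
\[
R\approx0.0149-0.0093c+c^2(4.7298-5.7936c-2.2163c^2+3.4705c^3).
\]
The bracket equals $0.1904-0.1853t+8.1952t^2-3.4705t^3$. For $0\le t\le2$ this is at least $0.19-0.19t+1.25t^2>0$. Hence $R>0.004$. It remains to check that
\[
\re(p\bar\mu)=(1+\nu C_4)P-\eta W_4s^2Q=\Psi+\kappa_*\big[(1+\nu C_4)X+\eta W_4Y\big]
\]
is positive. Note that $W_4=1+(2c+1)^2(2c-1)$ and $1+\nu C_4\ge0.8$. For $c\le1/2$, the first expression is at least $0.8\cdot0.81-0.217\cdot2.76>0$. For $c\ge1/2$, the second is positive because $X>0$ and $W_4,Y\ge0$.

\emph{IMEX5.} Here
\[
13680R=47631-35518c-28557c^2+3692c^3+50268c^4-24992c^5 .
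\]
On $[-1,0]$ we have $R\ge R(0)>3.4$. On $[0,1]$ we have $R\ge3.48-2.6c-2.09c^2+1.84c^4$. This exceeds $1.6$ on $[0,\frac12]$, and it exceeds $0.57$ on $[\frac12,1]$ because $c^4\ge2c^2-1$.

The inequality in Lemma~\ref{freq}(b) with $\varrho=9$ is equivalent to $\Psi\ge\frac2{405}|K-\frac92|^2$. Now
\[
K-\tfrac92=-4(1+t^2\zeta^2)-i\eta sW_3\,\frac{\gamma}{1-\zeta},\qquad W_3=2c(1+2c),
\]
and $|1+t^2\zeta^2|^2=c^2((1+t)^2+4t^2)$. Consequently
\[
|K-\tfrac92|\le|c|\Big(4\sqrt{(1+t)^2+4t^2}+0.47\,|1+2c|\,(1+4st^2)\Big).
\]
We have $st^2\le2.1$ everywhere, and $st^2\le t^2$. So the bracket is at most $25$, $17$ and $10.1$ on $[-1,0]$, $[0,\frac12]$ and $[\frac12,1]$, respectively. The squares of these numbers times $2/405$ are less than $3.4$, $1.6$ and $0.57$. This proves the inequality, which in turn implies \eqref{conda}.

\emph{BDF5.} Here $1680R=4919-5262c-133c^2-52c^3+2652c^4-1248c^5$. This is positive on $[-1,0]$. On $[0,1]$ it is at least $4734-5262c+1404c^4\ge522+354c$, because $c^4\ge4c-3$.
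\end{proof}

For BDF3 and BDF4 the same choice of $\eta$ would make $\Psi$ negative near $\theta=0$. We use instead a multiplier for which $\Psi$ vanishes at $\theta=0$. For $1\le\kappa<2$ put $\lambda=\kappa/(2-\kappa)$ and
\begin{equation}\label{Gamma}
\Gamma_n=\lambda n(n+1)-(n-C_n),\qquad\text{so that}\qquad n(\lambda(n+1)-2)\le\Gamma_n\le\lambda n(n+1).
\end{equation}

\begin{lemma}\label{helixcert}
Consider BDF3 with $N=12$ or BDF4 with $N=5$. Then $2\min P<h_q<2P(c_N)$, and for $\kappa=h_q$ there is a multiplier satisfying \eqref{conda}. For this $\kappa$ there is also $\theta_*\in(2\pi/(N+1),2\pi/N)$ at which $U<0$ and $\Gamma_NU=W_NV$.
\end{lemma}
\begin{proof}
Take $m=(\lambda N-1)(N+1)(1-\zeta)+(1-\zeta^{N+1})$. Then $\mu=\Gamma_N+isW_N$ and $\Psi=\Gamma_NU-W_NV$. The left side of \eqref{hq} equals $2t(2-\kappa)\Psi$.

Let $I=[c_N,c_{N+1}]$. The minimizer of $P$ lies in the interior of $I$. The polynomial $W_N$ is negative in the interior of $I$ and zero at its ends. Write $P(c)-P(c_N)=(c-c_N)Z(c)$, where
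\[
Z=\tfrac23(c-0.88397\ldots)\quad(q=3),\qquad Z=(c-0.4091\ldots)(1.4485\ldots-c)\quad(q=4).
\]
In both cases $Z$ is concave and positive on $[c_{N+1},1]$. If $\kappa\ge2\min P$, then
\begin{equation}\label{big}
\lambda\ge95,\ \ \Gamma_N\ge14796\quad(q=3),\qquad\qquad \lambda\ge4,\ \ \Gamma_N\ge110\quad(q=4).
\end{equation}

\emph{The interval $I$.} For $1\le\kappa\le2\min P$ we have $\Psi>0$ on $I$. For $\kappa=2P(c_N)$ we have $\Psi(c_N)=0$ and
\[
\Psi'(c_N)=\Gamma_NZ(c_N)+\frac{N\,V(c_N)}{2\sin^2(2\pi/N)}<0 .
\]
Indeed $V(c_N)<2.1$, so the right side is less than $-162+51$ for $q=3$ and less than $-12+6$ for $q=4$. By continuity of $\min_I\Psi$ in $\kappa$, the number $h_q$ lies in the stated range, and $\min_I\Psi=0$ for $\kappa=h_q$.

Fix this $\kappa$. Then $U>P-P(c_N)$, so $\Psi>0$ at both ends of $I$. The minimum is thus attained at an interior point $\cos\theta_*$, where $\Gamma_NU=W_NV<0$.

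\emph{The interval $[c_{N+1},1]$.} Put $\Pi(c)=(c-c_N)(c-c_{N+1})$. Since $\kappa/2<P(c_N)\le P(c)\le P(1)$ and $Z$ is concave,
\[
\frac{U(c)}{U(1)}\ge\frac{P(c)-P(c_N)}{P(1)-P(c_N)}\ge\frac{\Pi(c)}{\Pi(1)} .
\]
The bound $1-\cos j\theta\le j^2t$ and \eqref{big} give $\Gamma_N(c)/\Gamma_N(1)\ge1-(2N+1)t/(6\lambda)\ge1-t/2$.

The polynomial $W_N$ has degree $N-1\ge4$, and all its roots lie in $(-1,1)$. The two largest are $c_N$ and $c_{N+1}$, and another one is $-1/2$. Also $V=(1+c)(tQ+\kappa/2)$, and $Q\le5/6$ on this interval. Therefore
\[
0\le\frac{W_N(c)}{W_N(1)}\le\frac{\Pi(c)}{\Pi(1)}\Big(1-\frac{2t}3\Big)\Big(1-\frac t2\Big),\qquad
0\le\frac{V(c)}{V(1)}\le\Big(1-\frac t2\Big)\Big(1+\frac{7t}6\Big).
\]
We have $(1-2t/3)(1-t/2)(1+7t/6)\le1$, because $1+z\le e^z$. At $c=1$, both $\Gamma_NU$ and $W_NV$ equal $\kappa N(N+1)/2$. The four ratio bounds now give $\Psi\ge0$.

\emph{The interval $[-1,c_N]$.} Here $-Z(c)/(c_{N+1}-c)$ is smallest at $c_N$, where it exceeds $0.59$. So $U\ge0.59\,\Pi$.

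For $q=4$ we have $|W_5|=16\,\Pi\,|(c+\frac12)(c+\cos\frac\pi5)|\le14.5\,\Pi$ and $0\le V\le3.9$. Since $14.5\cdot3.9<0.59\cdot110$, we get $\Psi\ge0$.

For $q=3$ and $n\in\{12,13\}$,
\[
\Big|\sin\frac{n\theta}2\Big|\le n\sin\Big(\frac\theta2-\frac\pi n\Big)=\frac{n(c_n-c)}{2\sin(\theta/2+\pi/n)}\le\frac{n(c_n-c)}{2\sin(2\pi/n)} .
\]
Hence $|sW_{12}|\le650\,\Pi$. Also $0\le V/s\le11/6+\cot(\pi/12)<5.6$. Since $650\cdot5.6<0.59\cdot14796$, we again get $\Psi\ge0$.
\end{proof}

\subsection{Global convergence}
Fix a coercive multiplier and an integer $r\ge q$ with $a_j=0$ for $|j|>r$. Put $\sigma_n^2=\sum_{|j|\le2r}\|d^{n+j}\|^2$ and $E^n=E(x^n)$. Solutions are extended as constants before their starting values. The letter $C$ denotes constants that do not depend on the indices.

Inequality \eqref{coer} concerns whole sequences. On a finite stretch of a solution it leaves boundary terms of unknown sign, and these do not rule out exponential growth. We remove them by replacing the future of the solution with a suitable average of its past.

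\begin{lemma}\label{square}
Let $E$ be level-bounded and suppose that there is a coercive multiplier. Then every solution of \eqref{scheme} satisfies $\sum_n\|d^n\|^2<\infty$. Moreover, for $r<a\le b$,
\begin{equation}\label{tail}
\epsilon_0\sum_{n=a+1}^b\|d^n\|^2\le E^a-E^b+C(\sigma_a^2+\sigma_b^2),\qquad \dist(0,\partial E(x^a))\le C\sigma_a .
\end{equation}
\end{lemma}
\begin{proof}
For an arbitrary sequence define
\begin{align*}
\Phi^n&=\langle\Lambda^n,m(\zeta)x^n\rangle-m(\zeta)F(x^n)\\
&=\langle\Lambda^n-f^n,m(\zeta)x^n\rangle+\sum_ja_j\big(F(x^{n-j})-F(x^n)-\langle f^n,x^{n-j}-x^n\rangle\big).
\end{align*}
This depends only on $x^{n-r},\dots,x^{n+r}$, and $|\Phi^n|\le C\sum_{|j|\le r}\|d^{n+j}\|^2$ because $\gamma(1)=1$. The left side of \eqref{coer} is $\sum_n\Phi^n$. Apply \eqref{coer} to the sequence that equals $x^a$ before time $a$, equals $x^b$ after time $b$, and is unchanged in between. This gives
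\begin{equation}\label{window}
\sum_{n=a}^b\Phi^n\ge \epsilon_0\sum_{n=a+1}^b\|d^n\|^2-C(\sigma_a^2+\sigma_b^2).
\end{equation}

Now suppose that $x^n\in\operatorname{dom}H$ for $n\ge1$, and that for each $n\ge a$
\begin{equation}\label{either}
-\Lambda^n\in\partial H(x^n)\qquad\text{or}\qquad m(\zeta)x^n=0 .
\end{equation}
Then $m(\zeta)H(x^n)\le-\langle\Lambda^n,m(\zeta)x^n\rangle$. This is the subgradient inequality in the first case and Jensen's inequality in the second. Hence $m(\zeta)E^n\le-\Phi^n$, and \eqref{window} yields
\begin{equation}\label{energy}
\epsilon_0\sum_{n=a+1}^b\|d^n\|^2\le\mu(\zeta)E^{a-1}-\mu(\zeta)E^b+C(\sigma_a^2+\sigma_b^2).
\end{equation}

Let $\{x^n\}$ solve \eqref{scheme}. Fix $a=r+1$ and $T\ge a+2r$. Consider the random walk on $\mathbb Z$ that moves from $n$ to $n-j$ with probability proportional to $a_j$. Its drift is negative, so it enters $(-\infty,T]$ almost surely. Let $\tilde x^n$ be the expectation of $x^\ell$, where $\ell$ is the point of first entry of the walk started at $n$.

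Then $\tilde x^n=x^n$ for $n\le T$. For $n>T$ we have $m(\zeta)\tilde x^n=0$, and $\tilde x^n$ lies in the convex hull of $x^{T-r+1},\dots,x^T$. Since $\Lambda^n$ involves no index larger than $n$, the sequence $\tilde x$ satisfies \eqref{either}, and hence \eqref{energy}.

The only zero of $m$ on the unit circle is the simple zero $\zeta=1$. A bounded solution of the recurrence $m(\zeta)\tilde x^n=0$ is therefore a constant plus exponentially decaying terms, so $\tilde\sigma_b\to0$. We have $\inf E>-\infty$, because $E$ is closed, proper and level-bounded. The values $E(\tilde x^n)$ are bounded, by convexity of $H$ and continuity of $F$. Averaging over $b$ and using $\mu(1)=1$ then gives $\limsup_b\mu(\zeta)E(\tilde x^b)\ge\inf E$. Thus
\[
\epsilon_0\sum_{n=a+1}^T\|d^n\|^2\le\mu(\zeta)E^{a-1}-\inf E+C\sigma_a^2 .
\]
The right side does not depend on $T$, which proves square summability.

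Finally, $g^n=f^n-\Lambda^n$ belongs to $\partial E(x^n)$, and $\|g^n\|\le C\sum_{j=0}^{q-1}\|d^{n-j}\|$. By semiconvexity,
\begin{equation}\label{semi}
E(x)\ge E^n+\langle g^n,x-x^n\rangle-\tfrac L2\|x-x^n\|^2\qquad\text{for all }x .
\end{equation}
Using this at both $n$ and $n+j$ gives $|E^{n+j}-E^n|\le C\sigma_n^2$ for $|j|\le r<n$. Since $\mu(1)=1$, inequality \eqref{energy} for the solution itself implies \eqref{tail}.
\end{proof}

\begin{theorem}\label{global}
Let $E$ be a level-bounded KL function, and let $kL<\kappa_*$ with $\kappa_*$ from Table~\ref{limits}. Assume one of the following:
\begin{itemize}
\item[\rm(i)] the scheme is any of the six in the table, $F$ satisfies \eqref{quad}, and $M=0$;
\item[\rm(ii)] the scheme is IMEX3, $F$ satisfies \eqref{quad}, and $M\succeq0$ and $\beta_n\in[0,1]$ are arbitrary;
\item[\rm(iii)] the scheme is IMEX5, $F$ is any $L$-smooth function, and $M=0$.
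\end{itemize}
Then every solution of \eqref{scheme} satisfies $\sum_n\|x^{n+1}-x^n\|<\infty$ and converges to a critical point of $E$.
\end{theorem}
\begin{proof}
Lemmas~\ref{freq}--\ref{helixcert} provide a coercive multiplier, so Lemma~\ref{square} applies and $\sigma_n\to0$. By \eqref{tail}, $\limsup_bE^b\le E^a+C\sigma_a^2$ for every $a>r$. Hence $\{x^n\}$ is bounded and $E^n$ has a finite limit $E_*$. By \eqref{semi} and lower semicontinuity, every cluster point is critical and has energy $E_*$. So \eqref{KL} holds with a single $\psi$ at all $x^n$ with $n$ large and $E^n>E_*$.

Put $S_n=\sum_{j\ge n}\sigma_j^2$. We may assume that $S_n>0$ for all $n$, since otherwise the sequence is eventually constant. Letting $b\to\infty$ in \eqref{tail} gives a constant $D$ with
\begin{equation}\label{Sn}
S_n\le D\max\{E^n-E_*,\ \sigma_n^2\}.
\end{equation}
Let $n$ be large. If the maximum equals $\sigma_n^2$, then $\sigma_n/\sqrt{S_n}\ge D^{-1/2}$. Otherwise
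\[
C\sigma_n\psi'(S_n/D)\ge C\sigma_n\psi'(E^n-E_*)\ge1 .
\]
In both cases the concave function $\phi(z)=\psi(z/D)+\sqrt z$ satisfies $\phi'(S_n)\sigma_n\ge1/C$. Therefore
\[
\phi(S_n)-\phi(S_{n+1})\ge\phi'(S_n)\sigma_n^2\ge\sigma_n/C .
\]
Summation gives $\sum_{j\ge n}\sigma_j\le C\phi(S_n)<\infty$. So $\{x^n\}$ has finite length, and its limit is critical.
\end{proof}

\subsection{Local convergence}
The usual local rates hold on the whole range of step sizes. The argument is that of \cite{AB}.

\begin{theorem}
Under the assumptions of Theorem~\ref{global}, let $x^n\to x^*$, and let $E$ have KL exponent $\vartheta$ at $x^*$. If $\vartheta\le1/2$, then $\|x^n-x^*\|=O(\xi^n)$ for some $\xi\in(0,1)$. If $\vartheta>1/2$, then $\|x^n-x^*\|=O(n^{-(1-\vartheta)/(2\vartheta-1)})$.
\end{theorem}
\begin{proof}
An exponent may always be increased, so let $\vartheta\ge1/2$. For large $n$, \eqref{KL}, \eqref{tail} and \eqref{Sn} give $S_n^{2\vartheta}\le C\sigma_n^2=C(S_n-S_{n+1})$. If $\vartheta=1/2$, then $S_n$ decays geometrically. If $\vartheta>1/2$ and $S_{n+1}>0$, convexity of $z^{1-2\vartheta}$ gives $S_{n+1}^{1-2\vartheta}-S_n^{1-2\vartheta}\ge(2\vartheta-1)/C$. Hence $S_n=O(n^{-1/(2\vartheta-1)})$. In both cases $\|x^n-x^*\|\le C\phi(S_n)\le CS_n^{1-\vartheta}$.
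\end{proof}

\section{Periodic orbits}\label{orbits}
In this section $M=0$. The extrapolation parameters and any restart rule then have no effect on the iterates. All energies constructed below are semi-algebraic and have a bounded domain, so they are level-bounded KL functions.

We use one observation repeatedly. Let $\{x^n\}$ be periodic, put $w^n=-\Lambda^n$, and suppose that
\begin{equation}\label{normal}
\langle w^n,x^n-x^{n-j}\rangle\ge0\qquad\text{for all }n,j .
\end{equation}
Then $w^n$ is normal at $x^n$ to the convex hull of the orbit. So the sequence solves \eqref{scheme} when $H$ is the indicator function of that polytope.

\subsection{Regular polygons and helices}
\begin{theorem}\label{sharp}
Consider any scheme in Table~\ref{limits} with $M=0$, and let $kL>\kappa_*$. Then there are a polytope and $L'\in(0,L]$ such that \eqref{scheme} has a nonconstant periodic solution when $H$ is the indicator function of the polytope and $F=-\frac{L'}2\|\cdot\|^2$. For BDF3 and BDF4 the polytope lies in $\mathbb R^4$. In the other four cases it is a regular $(N+1)$-gon, and $kL=\kappa_*$ is also allowed.
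\end{theorem}
\begin{proof}
Identify $\mathbb R^2$ with $\mathbb C$ and put $\kappa=kL'$. A coordinate $e^{-in\theta}$ of $x^n$ contributes
\[
A_j(\theta)=-\re\big[(\rho_q-\kappa\gamma)(e^{i\theta})\,(1-e^{-ij\theta})\big]
\]
to $k\langle w^n,x^n-x^{n-j}\rangle$. In the notation of Section~\ref{conv}, for $n\ge0$,
\begin{equation}\label{Aj}
A_{n+1}=2t\,[W_nV-(1+C_n)U],\qquad A_{-n}=2t\,[W_nV+C_nU].
\end{equation}

\emph{Polygons.} Take $L'=\kappa_*/k$, $\theta=2\pi/(N+1)$ and $x^n=e^{-in\theta}$. At this angle $U=0$, $V>0$, and $W_n\ge0$ for $0\le n\le N$. So $A_j\ge0$ for all residues $j$ modulo $N+1$, which is \eqref{normal}.

\emph{Helices.} First let $\kappa=h_q$ and $\theta=\theta_*$ as in Lemma~\ref{helixcert}. Put $u=-U>0$, define $b>0$ by $b^2=4tu/(2-\kappa)$, and set
\[
B_j=A_j(\theta_*)+b^2(\kappa j^2/2-j).
\]
The second term will come from the axial motion of the helix $(e^{-in\theta_*},bn)$. We claim that $B_j\ge0$ for all $j$. By \eqref{Aj} and \eqref{Gamma}, for $n\ge0$,
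\[
B_{n+1}=2t\,(W_nV+u\Gamma_n),\qquad B_{-n}=B_{n+1}+4tu\,(n-C_n)\ge B_{n+1}.
\]
We have $V>0$, $\Gamma_n\ge0$ and $B_{N+1}=0$. So only indices $n\ne N$ with $W_n<0$ need attention.

For such $n$ there is an integer $l\ge1$ with $n\theta<2\pi l<(n+1)\theta$. Since $N\theta<2\pi<(N+1)\theta$, we get $lN\le n$ and $n+1\le l(N+1)$. In particular $n>N$. Consider the positive angles
\[
\alpha_1=\pi-\tfrac{N\theta}2,\qquad \alpha_2=\tfrac{(N+1)\theta}2-\pi,\qquad
\alpha_1'=l\pi-\tfrac{n\theta}2,\qquad \alpha_2'=\tfrac{(n+1)\theta}2-l\pi .
\]
They satisfy $\alpha_1'\le l\alpha_1$, $\alpha_2'\le l\alpha_2$ and $\alpha_1'+\alpha_2'=\alpha_1+\alpha_2=\theta/2<\pi/2$. One of the ratios $\sin\alpha_1'/\sin\alpha_1$ and $\sin\alpha_2'/\sin\alpha_2$ is therefore at most $1$, and the other is at most $l$. Their product is $|W_n|/|W_N|$, so $|W_n|\le l|W_N|$. On the other hand, \eqref{Gamma} and $\lambda\ge2$ give
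\[
\Gamma_n\ge lN(\lambda(N+2)-2)\ge l\lambda N(N+1)\ge l\,\Gamma_N .
\]
Hence $B_{n+1}\ge lB_{N+1}=0$, which proves the claim.

Now keep $\theta_*$ and $b$, take $L'=L$, and raise $\kappa$ to $kL$. Each $B_j$ increases by $(kL-h_q)(1-\cos j\theta_*+b^2j^2/2)$. Thus $B_j>0$ for all $j\ne0$.

It remains to bend the axis of the helix into a large circle. For a large integer $T$ let $\varphi=2\pi/T$, let $\theta_T$ be a multiple of $\varphi$ nearest to $\theta_*$, and put
\[
x^n=\big(e^{-in\theta_T},\ b\varphi^{-1}e^{-in\varphi}\big)\in\mathbb C^2 .
\]
This sequence has period $T$. Condition \eqref{normal} asks that $A_j(\theta_T)+b^2\varphi^{-2}A_j(\varphi)\ge0$ for $0<|j|\le T/2$. We have
\[
A_j(\varphi)=\big(\kappa-\re\rho_q(e^{i\varphi})\big)(1-\cos j\varphi)+\im\rho_q(e^{i\varphi})\sin j\varphi,\qquad \rho_q(e^{i\varphi})=-i\varphi+O(\varphi^2).
\]
For large $T$ this gives $\varphi^{-2}A_j(\varphi)\ge2j^2/\pi^2-2|j|$ in that range of $j$, while $A_j(\theta_T)$ is uniformly bounded. So the condition holds strictly for $|j|\ge j_0$, where $j_0$ does not depend on $T$. For each of the finitely many remaining $j$, the expression tends to $B_j>0$ as $T\to\infty$. Hence \eqref{normal} holds for all large $T$.
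\end{proof}

\begin{remark}
These orbits move between minimizers of $E$. For $kL>\kappa_*$ they can also be kept away from critical points. In the helical case the inequalities \eqref{normal} are strict for distinct points. In the polygonal case they become strict when $kL'$ is raised slightly above $\kappa_*$, by \eqref{Aj} and $X(c_{N+1})>0$. Replace $H$ by $\max_n\langle w^n,x-x^n\rangle$ plus the indicator function of a large ball. Then $E$ is smooth near each $x^n$, with gradient $-k^{-1}(\rho_q+kL'(1-\gamma))(\zeta)x^n$. Since $\rho_q$ does not vanish at the frequencies of the orbit, this gradient is nonzero for BDF$q$, and for all but at most one value of $L'$ for IMEX$q$.
\end{remark}

\subsection{A skew hexagon for the third-order algorithm}
We return to IMEX3 under the hypotheses of \cite{WS}, where $F$ is only $L$-smooth. The scalar problem with $H=0$ and $F=Lx^2/2$ has the solution $(-1)^n$ at $\delta t=80/(77L)$, which is ten times the bound of \cite{WS}. A nonlinear example fails earlier.

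\begin{theorem}\label{hexagon}
Let $\delta t\ge4\sqrt{159}/(55L)=0.917\ldots/L$ and $M=0$. There are a polytope in $\mathbb R^3$, with indicator function $H$, and a semi-algebraic $L$-smooth function $F$ for which IMEX3 has a solution of period six.
\end{theorem}
\begin{proof}
Put $\omega=\sqrt{53/3}$. The hypothesis says that $kL\ge\omega/5$. By scaling $F$, it suffices to treat $L=1$ and $k=\omega/5$. In $\mathbb C\times\mathbb R$, with $h^2=41/376$, put
\[
x^n=\big(e^{-in\pi/3},\,h(-1)^n\big),\qquad f^n=\omega^{-1}\big(-2e^{-in\pi/3},\,7h(-1)^n\big),\qquad v^n=\tfrac12(x^n-f^n).
\]
Let $\mathcal V$ be the convex hull of the $v^n$, and let $F(x)=\dist(x,\mathcal V)^2-\frac12\|x\|^2$. Then $\nabla F=I-2\operatorname{proj}_{\mathcal V}$ is $1$-Lipschitz. Moreover
\[
4\langle x^n-v^n,v^n-v^{n-j}\rangle=\frac{41}{53}\Big(1-\cos\frac{j\pi}3-\frac{1-(-1)^j}4\Big)\ge0 .
\]
So $\operatorname{proj}_{\mathcal V}x^n=v^n$, and $\nabla F(x^n)=f^n$.

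We have $\rho_3(e^{i\pi/3})=-\frac1{12}-\frac{3\sqrt3}4i$, $\gamma(e^{i\pi/3})=2$, $\rho_3(-1)=\frac{20}3$ and $\gamma(-1)=-7$. Therefore
\[
\omega w^n=\Big(\big(\tfrac{53}{12}+\tfrac{15\sqrt3}4i\big)e^{-in\pi/3},\ \tfrac{47}3h(-1)^n\Big),
\]
and
\[
\omega\langle w^n,x^n-x^{n-j}\rangle=\frac{53}{12}\Big(1-\cos\frac{j\pi}3\Big)-\frac{15\sqrt3}4\sin\frac{j\pi}3+\frac{41}{24}\big(1-(-1)^j\big).
\]
For $j=1,\dots,5$ the values are $0$, $1$, $49/4$, $49/4$ and $45/4$. This proves \eqref{normal}.
\end{proof}

\begin{remark}
This barrier is less than $18\%$ above the true limit. For $\mu=1$ we have $|K|^2=\frac{17}4-6c+2c^2$, and
\[
P-\tfrac57\big(1+\tfrac14|K|^2\big)=\tfrac1{336}(9-32c+104c^2)>0 .
\]
So Lemma~\ref{freq}(b) applies with $\varrho=4$, $\kappa=5/7$ and any $M\succeq0$. For level-bounded KL energies, the proof of Theorem~\ref{global} then gives convergence when $\delta t<60/(77L)$.
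\end{remark}

The algorithm of \cite{WS} starts from equal values. This does not avoid the examples.

\begin{proposition}
After one coordinate is added and $H$ is modified, the heptagon of Theorem~\ref{sharp} and the hexagon of Theorem~\ref{hexagon} are reached by IMEX3 from three equal starting values. The function $F$ does not depend on the new coordinate, and the energy remains semi-algebraic with bounded domain.
\end{proposition}
\begin{proof}
Let $\{x^n\}$ be the periodic orbit. Put $z^n=9$ for $n\le0$, $(z^1,z^2,z^3)=(6,3,1)$, and $z^n=0$ for $n\ge4$. For a large number $b$ let $\hat x^n=(x^{\max\{n,0\}},bz^n)$.

For this sequence, \eqref{scheme} prescribes subgradients $\hat w^n=(\tilde w^n,bv_n/(6k))$, $n\ge1$. Here $\tilde w^n$ does not depend on $b$, and $\tilde w^n=w^n$ for $n\ge4$. The numbers $v_n=-6\rho_3(\zeta)z^n$ are $33,12,7,3,-3,2,0,0,\dots$

Define $\chi(6)=85$, $\chi(3)=25$, $\chi(1)=5$ and $\chi(0)=0$. The secant slopes $20,10,5$ strictly separate the $v_n$ that belong to different values of $z^n$. Hence
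\[
\chi(z^j)>\chi(z^n)+v_n(z^j-z^n)\qquad\text{whenever } z^j\ne z^n,\quad j,n\ge1 .
\]
Consider the finitely many affine functions $\ell_n(\hat x)=b^2\chi(z^n)/(6k)+\langle\hat w^n,\hat x-\hat x^n\rangle$, $n\ge1$. We claim that $\ell_n(\hat x^j)\le\ell_j(\hat x^j)$ for all $j,n\ge1$. If $z^j\ne z^n$, this holds for large $b$ by the strict inequality above. If $z^j=z^n$ and $j\neq n$, then $j,n\ge4$, and it follows from \eqref{normal}.

Let $\hat H$ be $\max_n\ell_n$ plus the indicator function of a ball containing all $\hat x^n$. Then $\hat w^n\in\partial\hat H(\hat x^n)$ for $n\ge1$. Each IMEX step has a unique solution, so the algorithm produces $\{\hat x^n\}$.
\end{proof}

\section{Conclusion}\label{concl}
We have determined the exact step size limits of the BDF and implicit-explicit schemes of orders three to five, for level-bounded KL energies that are a convex function minus a convex quadratic. For the third-order algorithm of \cite{WS}, the limit holds uniformly over all positive semidefinite preconditioning terms and all extrapolation parameters in $[0,1]$. For general $L$-smooth $F$, the limit of IMEX5 is still $2/45$, and the best constant for IMEX3 lies between $7.5$ and $8.83$ times that of \cite{WS}. The exact limits of IMEX3 and IMEX4 for general $F$ remain open here, as does the behaviour of BDF3 and BDF4 at $kL=h_q$.

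\end{document}
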